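# OPTIMAL CLOSED-LOOP DAMPING OF INERTIAL GRADIENT DYNAMICS WITH KNOWN OPTIMAL VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a smooth convex function on a Hilbert space which attains its minimum, and let $\beta$ be a smooth positive time scale. We consider the trajectories of
$$\ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla\Phi(x(t))=0$$
that start at rest. Attouch, Chbani and Riahi attached a Lyapunov estimate to each damping $\gamma$ satisfying a growth condition, and proposed to study $\gamma$ as a closed-loop control. We show that, when the dimension is unrestricted, each of these estimates is optimal, constant included, among all non-negative scalar damping laws, even those that restart or know $\Phi$ in advance. When $\min\Phi$ is known, we construct one explicit feedback that satisfies simultaneously, within the factor $19/16$, the estimates of all such $\gamma$ with $2\gamma\beta+\dot\beta\ge0$. For $\beta\equiv1$ and non-increasing $\gamma$ the factor can be lowered to $81/80$, whereas every damping prescribed in advance loses at least a factor $2$. Under this feedback the distance to each minimizer is non-increasing. For another value of its gain, Nesterov's bound holds with its optimal constant from every instant of the trajectory. We prove the same property for closed-loop versions of Güler's algorithm and of FISTA, which also use $\min\Phi$.

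*2020 Mathematics Subject Classification.* 37N40, 65K05, 90C25, 93B52.

*Key words and phrases.* Convex optimization, closed-loop damping, inertial proximal algorithms, lower bounds, Lyapunov analysis, time scaling.

## 1. Introduction

The following assumptions are in force, except where stated otherwise:
$$\begin{cases}
\mathcal H\text{ is a real Hilbert space;}\\
\Phi:\mathcal H\to\mathbb R\text{ is convex and }\mathcal C^1,\ \nabla\Phi\text{ is Lipschitz on bounded sets, } S=\operatorname{argmin}\Phi\neq\emptyset;\\
\beta:[0,+\infty[\,\to\,]0,+\infty[\text{ is }\mathcal C^1\text{ and }\int_0^{+\infty}\sqrt\beta=+\infty;\\
\text{trajectories start at rest: } x(0)=x_0,\ \dot x(0)=0.
\end{cases}$$
We call $(\mathcal H,\Phi,x_0)$ a *problem*, and write
$$\varphi(t)=\Phi(x(t))-\min\Phi,\qquad R=d(x_0,S).$$
Our subject is the best choice of the damping in the inertial gradient system
$$(\mathrm{IGS})_{\gamma,\beta}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla\Phi(x(t))=0,$$
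when $\gamma$ is allowed to react to the trajectory.

**1.1. The damping as an open-loop control.** For $\beta\equiv1$ and $\gamma(t)=3/t$, Su, Boyd and Candès [23] proved $\varphi(t)\le 2R^2/t^2$, the continuous counterpart of Nesterov's bound [17]. General dampings were treated by Attouch and Cabot [3], and general pairs $(\gamma,\beta)$ by Attouch, Chbani and Riahi [4].

Suppose that $\gamma\ge0$ is continuous on $[0,+\infty[$, that $\Gamma_\gamma(t)=\int_t^{+\infty}\exp(-\int_t^u\gamma)\,du$ is finite, and that
$$(\mathrm H)_{\gamma,\beta}\qquad \Gamma_\gamma\dot\beta\le\beta\,(3-2\gamma\Gamma_\gamma).$$
Integrating [4, (2.11)] gives, for every $T>0$,
$$\beta(T)\Gamma_\gamma(T)^2\varphi(T)+\int_0^T\Big(\beta\Gamma_\gamma-\frac d{dt}(\beta\Gamma_\gamma^2)\Big)\varphi\,dt\le\beta(0)\Gamma_\gamma(0)^2\varphi(0)+\frac12R^2.\tag{1.1}$$
Each damping thus has its own estimate, which balances final error, accumulated error and initial data in its own way. The last section of [4] suggests three ways to go further: restarts, the pulsating dampings of [11], and closed-loop control. Two questions arise. Can any of these improve (1.1)? Can a single law give all the estimates (1.1), so that no choice has to be made?

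**1.2. The time scaling parameter.** Set $\tau(t)=\int_0^t\sqrt\beta$ and $x(t)=X(\tau(t))$. Then $(\mathrm{IGS})_{\gamma,\beta}$ becomes
$$X''+\tilde\gamma X'+\nabla\Phi(X)=0,\qquad\tilde\gamma=\frac{2\gamma\beta+\dot\beta}{2\beta^{3/2}}.\tag{1.2}$$
Since $\dot\Gamma_\gamma=\gamma\Gamma_\gamma-1$, the function $\Gamma=\sqrt\beta\,\Gamma_\gamma$ satisfies $d\Gamma/d\tau=\tilde\gamma\Gamma-1$. Condition $(\mathrm H)_{\gamma,\beta}$ reads $d\Gamma/d\tau\le\frac12$, and the condition $2\gamma\beta+\dot\beta\ge0$ reads $d\Gamma/d\tau\ge-1$. In continuous time we therefore take $\beta\equiv1$, and return to a general $\beta$ in Section 3.4 and Remark 4.6.

Call $\Gamma\in\mathcal C^1([0,T])$ *admissible* if $\Gamma>0$ on $]0,T]$ and $\dot\Gamma\le\frac12$. Put
$$\gamma_\Gamma=\frac{1+\dot\Gamma}{\Gamma},\qquad w_\Gamma=\Gamma(1-2\dot\Gamma)\ge0.$$
For $C>0$ consider the estimate
$$(\mathrm E)_{\Gamma,C}\qquad \Gamma(T)^2\varphi(T)+\int_0^Tw_\Gamma\,\varphi\,dt\le\Gamma(0)^2\varphi(0)+\frac C2R^2.$$
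In the new time, (1.1) is $(\mathrm E)_{\Gamma,1}$ for an admissible $\Gamma$ with $\Gamma(0)>0$, and the damping is $\gamma_\Gamma$.

**1.3. Earlier work on feedback and on lower bounds.** Closed-loop dampings depending on the velocity or the gradient were studied by Attouch, Boţ and Csetnek [1], and closed-loop time scalings by Attouch, Boţ and Nguyen [2]. Maier, Castera and Ochs [14] use the optimal value in the damping, and obtain rates with exponent arbitrarily close to $2$.

The use of $\min\Phi$ in algorithms goes back to Polyak [20]. Combined with restarts, it gives the optimal orders of convergence under Hölderian growth, see Roulet and d'Aspremont [21]. Barré, Taylor and d'Aspremont [7] used it to tune the momentum in a single loop, with a linear rate of order $1-(\mu/L)^{3/4}$ on strongly convex functions. A recent single-loop method adapts to an unknown strong convexity modulus with the accelerated order [24]. Our auxiliary variable $m$ records an aggregate of past subgradient inequalities. This device is known from subgradient methods [9] and from adaptive step sizes for momentum methods [22]. Here it is used to control the friction.

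The optimality example in [4, Section 3.4] and the exact exponents for the heavy ball flow in [19] concern a given damping. The continuous-time lower bounds of [15] concern the order of the rate on strongly convex functions. Our hard functions are smoothed maxima of affine functions with orthogonal slopes, a construction from oracle complexity [16, 13, 10]. The delay they cause here is mechanical: the particle must acquire speed in each new direction.

**1.4. Presentation of the results.** For $c>0$ and $a\ge0$ we introduce the closed-loop system
$$(\mathrm{CL})_{c,a}\qquad
\begin{cases}
\ddot x+\gamma\dot x+\nabla\Phi(x)=0,\\[2pt]
\dot m+\gamma m=\Phi(x)-\min\Phi-\|\dot x\|^2,\quad m(0)=0,
\end{cases}
\qquad \gamma=\frac at+c\,\frac{\|\dot x\|^2}{m}.$$
It has one extra scalar variable, and the only prior information it uses is $\min\Phi$. Its damping is non-negative, and it is autonomous when $a=0$.

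Our main result, Theorem 2.3, shows that the single trajectory of $(\mathrm{CL})_{c,0}$ satisfies $(\mathrm E)_{\Gamma,C}$ for **every** horizon and **every** admissible $\Gamma$, with
$$C=1+\frac1{4c}\max_{[0,T]}\,(1+\dot\Gamma-c)^2.$$
For $c=3/4$ this is at most $19/16$ whenever $\gamma_\Gamma\ge0$. For $c=5/4$ it is at most $81/80$ whenever $\Gamma$ is non-decreasing. For $c=3/2$ we obtain
$$\varphi(t)\le\frac{2\,d(x(s),S)^2}{(t-s)^2}\qquad\text{for all }0\le s<t.\tag{1.3}$$
This is the bound that Nesterov's dynamic would give after a restart at time $s$, and it holds for all $s$ at once. The trajectories converge weakly, and for $a=0$ they adapt to unknown growth conditions (Theorem 2.4).

Section 4 shows that little room is left. By Theorem 4.3, if $\Gamma(0)>0$ and the dimension is unrestricted, no scalar damping law guarantees $(\mathrm E)_{\Gamma,C}$ with $C<1$. The law may restart, pulsate, or know all of $\Phi$; we only require its damping to be bounded below independently of the problem. By Theorem 4.7, no damping prescribed in advance satisfies all the estimates with non-decreasing $\Gamma$ for a constant $C<2$. Feedback therefore improves none of the estimates (1.1), but it can nearly achieve them together.

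Section 5 gives the analogue of (1.3) for inertial proximal algorithms with arbitrary step sizes. It also gives an asymptotically matching lower bound for slowly varying steps. Section 6 lists open questions. The Appendix proves that $(\mathrm{CL})_{c,a}$ is well posed.

## 2. Convergence rates for the closed-loop system

By a *damping* we mean a function $\gamma$ that is locally integrable and bounded below on an interval $]0,t^*[$, with $t^*\le+\infty$. Its trajectory is the solution of
$$\dot x(t)=-\int_0^tK(t,s)\nabla\Phi(x(s))\,ds,\qquad K(t,s)=\exp\Big(-\int_s^t\gamma\Big).\tag{2.1}$$
This is the integrated form of $(\mathrm{IGS})_{\gamma,1}$ with $\dot x(0)=0$. Picard iteration and the energy identity below give existence and uniqueness. Define
$$W=\varphi+\tfrac12\|\dot x\|^2,\qquad h=\tfrac12d(x,S)^2,\qquad m(t)=\int_0^tK(t,s)\big(\varphi(s)-\|\dot x(s)\|^2\big)ds.$$
With $P_S$ the projection onto $S$, we have almost everywhere
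$$\dot W=-\gamma\|\dot x\|^2,\qquad\dot h=\langle\dot x,x-P_Sx\rangle,\qquad\dot m=-\gamma m+\varphi-\|\dot x\|^2.\tag{2.2}$$

**2.1. Lyapunov analysis for an arbitrary damping.** The Lyapunov function of [3, 4] has the form $\Gamma^2W+\Gamma\dot h+h$, with $h$ anchored at a fixed minimizer and $\Gamma$ determined by $\gamma$. We replace $\dot h$, which cannot be observed, by $-m$, and we let $\Gamma$ be unrelated to $\gamma$.

**Lemma 2.1.** *Let $\gamma$ be any damping.*

(i) *For every $z\in S$ we have $m\le\langle\dot x,z-x\rangle$. In particular $\dot h\le-m$.*

(ii) *Let $\Gamma\ge0$ be of class $\mathcal C^1$ on a subinterval of $[0,t^*[$, and set $\mathcal E=\Gamma^2W-\Gamma m+h$. Then $\mathcal E\ge\Gamma^2\varphi$ and, almost everywhere,*
$$\dot{\mathcal E}+w_\Gamma\varphi\le(1+\dot\Gamma-\gamma\Gamma)\,(\Gamma\|\dot x\|^2-m).\tag{2.3}$$

*Proof.* (i) Let $u=\langle\dot x,z-x\rangle-m$. By (2.2) and convexity,
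$$\dot u+\gamma u=\langle\nabla\Phi(x),x-z\rangle-\varphi\ge0.$$
Hence $u(t)\ge K(t,\varepsilon)u(\varepsilon)$ for $0<\varepsilon<t$. As $\varepsilon\to0$, the factor $K(t,\varepsilon)$ stays bounded and $u(\varepsilon)\to0$. So $u\ge0$. At each time $t$ we may then take $z=P_Sx(t)$.

(ii) By (i),
$$\mathcal E\ge\Gamma^2W+\Gamma\dot h+h=\Gamma^2\varphi+\tfrac12\|x-P_Sx+\Gamma\dot x\|^2.$$
By (2.2) and $\dot h\le-m$,
$$\dot{\mathcal E}\le2\Gamma\dot\Gamma\big(\varphi+\tfrac12\|\dot x\|^2\big)-\gamma\Gamma^2\|\dot x\|^2-\dot\Gamma m-\Gamma\big(-\gamma m+\varphi-\|\dot x\|^2\big)-m.$$
Collecting terms gives (2.3). $\square$

For $\gamma=\gamma_\Gamma$ the right side of (2.3) vanishes, and we recover $(\mathrm E)_{\Gamma,1}$.

**Remark 2.2.** Suppose $m>0$. By (i), $S$ lies in the half-space $\{z:\langle\dot x,z-x\rangle\ge m\}$. At its present velocity the particle would reach this half-space after the time $\theta=m/\|\dot x\|^2$. Where $\Gamma>0$, the right side of (2.3) equals
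$$\Gamma\|\dot x\|^2(\gamma_\Gamma-\gamma)(\Gamma-\theta).$$
Take $\gamma=\psi(t,\theta)$ with $\psi(t,\cdot)$ non-increasing. This expression is then non-positive simultaneously for all solutions $\Gamma$ of the differential equation $\gamma_\Gamma=\psi(t,\Gamma)$. The system $(\mathrm{CL})_{c,a}$ corresponds to $\psi(t,\theta)=a/t+c/\theta$.

**2.2. One trajectory for all the estimates.** By Theorem 7.1, $(\mathrm{CL})_{c,a}$ has a unique maximal solution with $m>0$ on $]0,t^*[$. If $t^*<+\infty$, the particle comes to rest at a minimizer at time $t^*$, and we keep it there. If $x_0\in S$, we set $t^*=0$.

**Theorem 2.3.** *Let $x$ be the trajectory of $(\mathrm{CL})_{c,a}$, with $c>0$ and $a\ge0$.*

(i) *Let $0\le s<T$, and let $\Gamma\in\mathcal C^1([s,T])$ satisfy $\Gamma\ge0$ and $\dot\Gamma\le\frac12$. Suppose that*
$$C:=1+\frac1{4c}\sup_{s<t\le T}\Big(1+\dot\Gamma(t)-\frac{a\Gamma(t)}t-c\Big)^2$$
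*is finite, which is always the case if $a=0$. Then*
$$\Gamma(T)^2\varphi(T)+\int_s^Tw_\Gamma\varphi\,dt\le\Gamma(s)^2W(s)+\frac C2\,d(x(s),S)^2.\tag{2.4}$$
*For $s=0$ this is $(\mathrm E)_{\Gamma,C}$.*

(ii) *For every $z\in S$, the function $t\mapsto\|x(t)-z\|$ is non-increasing. Moreover $x(t)$ converges weakly to a point of $S$.*

*Proof.* (i) Assume first $T<t^*$. Put
$$q=\frac{\Gamma\|\dot x\|^2}m,\qquad p=1+\dot\Gamma-\frac{a\Gamma}t.$$
The right side of (2.3) equals $m(p-cq)(q-1)$. For all real $q$,
$$(p-cq)(q-1)\le\frac{(p-c)^2}{4c}\le C-1.$$
Since $0<m\le-\dot h$, we obtain
$$\frac d{dt}\big(\mathcal E+(C-1)h\big)+w_\Gamma\varphi\le0.$$
Integrate over $[s,T]$, and use $\mathcal E(T)\ge\Gamma(T)^2\varphi(T)$ and $\mathcal E(s)\le\Gamma(s)^2W(s)+h(s)$. This gives (2.4).

If $s<t^*\le T$, apply this on $[s,T']$, let $T'\uparrow t^*$, and use $\varphi=0$ on $[t^*,T]$. If $s\ge t^*$, the left side of (2.4) is zero.

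(ii) By Lemma 2.1(i), $\frac d{dt}\frac12\|x-z\|^2\le-m\le0$ on $]0,t^*[$. Part (i) with $s=0$ and $\Gamma(t)=t/2$ gives $\varphi(t)\to0$. So every weak sequential cluster point of the trajectory lies in $S$, and Opial's lemma [18] gives weak convergence. $\square$

**2.3. Small $o$ estimates and growth conditions.**

**Theorem 2.4.** *Let $x$ be the trajectory of $(\mathrm{CL})_{c,0}$, and set $c_1=(c+\frac32)/\sqrt c$.*

(i) *$W(t)=o(1/t^2)$ as $t\to+\infty$.*

(ii) *Suppose that $\Phi-\min\Phi\ge\frac\mu2d(\cdot,S)^r$ on the closed ball of center $P_Sx_0$ and radius $R$, with $\mu>0$ and $r\ge2$. Then*
$$W(t)=\mathcal O\big(t^{-2r/(r-2)}\big)\ \text{ if }r>2,\qquad W(t)=\mathcal O\big(e^{-\sqrt\mu\,t/c_1}\big)\ \text{ if }r=2.$$

(iii) *If the assumption of* (ii) *holds with $r=2$, and $c=2-1/\sqrt2$, then for all $t\ge0$*
$$\varphi(t)\le(1+\sqrt2)\,\varphi(0)\,e^{-(2-\sqrt2)\sqrt\mu\,t}.$$

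*Proof.* For (i) and (ii) we may assume $t^*=+\infty$. Then $W>0$, because $m>0$ forces $\dot x\neq0$. The relations (2.2) give
$$\dot W=-c\frac{\|\dot x\|^4}m,\qquad\dot m=W-\Big(c+\frac32\Big)\|\dot x\|^2,\qquad\dot h\le-m.\tag{2.5}$$
Let $h_\infty=\lim h$. By the Cauchy–Schwarz inequality,
$$\int_t^{+\infty}\|\dot x\|^2\le\Big(\int_t^{+\infty}m\Big)^{1/2}\Big(\int_t^{+\infty}\frac{\|\dot x\|^4}m\Big)^{1/2}\le\sqrt{\frac{(h(t)-h_\infty)W(t)}c}.$$
Since $m$ is integrable, $\liminf_{t\to+\infty}m(t)=0$. Integrating the second relation of (2.5), we get
$$I(t):=\int_t^{+\infty}W\le c_1\sqrt{(h(t)-h_\infty)\,W(t)}.\tag{2.6}$$

(i) By (2.6), $\frac d{dt}(1/I)=W/I^2\to+\infty$, so $tI(t)\to0$. As $W$ is non-increasing, $tW(2t)\le I(t)$, and (i) follows.

(ii) The trajectory stays in the ball by Theorem 2.3(ii). Hence $2h\le(2W/\mu)^{2/r}$.

If $r>2$, (2.6) gives $\dot I\le-c_2I^{2r/(r+2)}$ for some $c_2>0$. Thus $I(t)=\mathcal O(t^{-(r+2)/(r-2)})$, and we use $tW(2t)\le I(t)$ again.

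If $r=2$, (2.6) gives $\dot I\le-(\sqrt\mu/c_1)I$, and we use $W(t+1)\le I(t)$.

(iii) Set $V=W-\sqrt\mu\,m+\mu h/\sqrt2$ and $\omega=(2-\sqrt2)\sqrt\mu$. For this value of $c$, (2.5) gives on $]0,t^*[$
$$\dot V+\omega V\le-\frac cm\big(\|\dot x\|^2-\sqrt\mu\,m\big)^2-(\sqrt2-1)\sqrt\mu\,(\varphi-\mu h)\le0.$$
By Lemma 2.1(i), $\sqrt\mu\,m\le\frac12\|\dot x\|^2+\mu h$. Therefore
$$V\ge\varphi-(1-1/\sqrt2)\mu h\ge\varphi/\sqrt2.$$
Since $V(0)\le(1+1/\sqrt2)\varphi(0)$, the result follows. $\square$

**Remark 2.5.** The exponent in (iii) and the coefficients of $V$ are those of the heavy ball analysis in [6, 5]. There the friction is the constant $(2-1/\sqrt2)\sqrt\mu$, and the minimizer is unique or $S$ is regular. The feedback needs $\min\Phi$ instead of $\mu$, and no assumption on the shape of $S$.

## 3. Particular cases

**3.1. Case $a=0$, $\Gamma$ general.** The quantity $1+\dot\Gamma=\gamma_\Gamma\Gamma$ lies in $[0,\frac32]$ when $\gamma_\Gamma\ge0$, and in $[1,\frac32]$ when $\Gamma$ is non-decreasing. Theorem 2.3 gives the following.

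**Corollary 3.1.** *The trajectory of $(\mathrm{CL})_{c,0}$ satisfies $(\mathrm E)_{\Gamma,C}$ for all $T$ and all admissible $\Gamma$ of the indicated type, with these values of $C$.*

| | $\dot\Gamma\equiv\frac12$ | $\dot\Gamma\ge0$ | $\gamma_\Gamma\ge0$ |
|---|---|---|---|
| $c=3/2$ | $1$ | $25/24$ | $11/8$ |
| $c=5/4$ | $81/80$ | $81/80$ | $21/16$ |
| $c=3/4$ | $19/16$ | $19/16$ | $19/16$ |

The column $\dot\Gamma\ge0$ covers the estimates (1.1) of all non-increasing dampings when $\beta\equiv1$. Indeed, for such a damping $\Gamma_\gamma\ge1/\gamma$, so $\dot\Gamma_\gamma\ge0$.

**3.2. Case $a=0$, $c=3/2$.** We shall use the elementary identity
$$\min_{b>0}\frac{b^2A+B}{(b+D)^2}=\Big(\frac1A+\frac{D^2}B\Big)^{-1}\qquad(A,B,D>0).\tag{3.1}$$
Apply (2.4) with $\Gamma(t)=(t-s+b)/2$, $b\ge0$, for which $C=1$. The choice $b=0$ gives (1.3), and for $s=0$ we can optimize in $b$.

**Corollary 3.2.** *The trajectory of $(\mathrm{CL})_{3/2,0}$ satisfies* (1.3). *If $x_0\notin S$, it also satisfies*
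$$\varphi(t)\le\Big(\frac1{\varphi(0)}+\frac{t^2}{2R^2}\Big)^{-1}\qquad\text{for all }t\ge0.\tag{3.2}$$

By Corollary 4.5 below, (3.2) is the exact minimax bound for each value of $t$, $R$ and $\varphi(0)$.

**3.3. Case $a=c=1$.** For $\Gamma(t)=t/(\alpha-1)$ we have $\gamma_\Gamma(t)=\alpha/t$, and Theorem 2.3 gives $C=1$ for every $\alpha\ge3$.

**Corollary 3.3.** *The trajectory of $(\mathrm{CL})_{1,1}$ satisfies, for all $\alpha\ge3$ and all $T>0$,*
$$T^2\varphi(T)+(\alpha-3)\int_0^Tt\varphi(t)\,dt\le\frac{(\alpha-1)^2}2R^2.$$
*In particular $\varphi(t)\le2R^2/t^2$ and $\int_0^{+\infty}t\varphi(t)\,dt\le4R^2$.*

In [23] the last two bounds are obtained from two different dampings, $3/t$ and $5/t$.

**3.4. Case $\beta(\cdot)$ general.** Undo the change of time (1.2) in $(\mathrm{CL})_{c,0}$, and multiply the auxiliary variable by $\sqrt\beta$. We obtain $(\mathrm{IGS})_{\gamma,\beta}$ with the feedback
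$$\gamma=c\,\frac{\|\dot x\|^2}m-\frac{\dot\beta}{2\beta},\qquad\dot m+\gamma m=\beta\varphi-\|\dot x\|^2,\qquad m(0)=0.\tag{3.3}$$
This damping may be negative, but it satisfies $2\gamma\beta+\dot\beta\ge0$. Corollaries 3.1 and 3.2 translate as follows.

**Corollary 3.4.** *Let $x$ be the trajectory of $(\mathrm{IGS})_{\gamma,\beta}$ with the feedback* (3.3).

(i) *Let $c=3/4$. Consider any continuous $\gamma_0\ge0$ such that $\Gamma_{\gamma_0}$ is finite, $(\mathrm H)_{\gamma_0,\beta}$ holds, and $2\gamma_0\beta+\dot\beta\ge0$. Then $x$ satisfies the estimate* (1.1) *of $\gamma_0$, with $R^2$ replaced by $\frac{19}{16}R^2$.*

(ii) *Let $c=3/2$. Then $\varphi(t)\le2\,d(x(s),S)^2\big(\int_s^t\sqrt\beta\big)^{-2}$ for all $0\le s<t$.*

## 4. Optimality of the results

Let $\kappa\ge0$. An absolutely continuous curve $x$ on $[0,T]$ with $x(0)=x_0$ is a *$\kappa$-damped motion* if, for some measurable function $K$,
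$$\dot x(t)=-\int_0^tK(t,s)\nabla\Phi(x(s))\,ds\ \text{ a.e.},\qquad0\le K(t,s)\le e^{\kappa(t-s)}.\tag{4.1}$$
By (2.1), this covers every damping $\gamma\ge-\kappa$, however it was chosen. It also covers restarts: take $K(t,s)=0$ when the particle has been stopped between $s$ and $t$.

A *damping law* is any rule that assigns a $\kappa$-damped motion to each problem, with $\kappa$ independent of the problem. Non-negative friction, and in particular $(\mathrm{CL})_{c,a}$, corresponds to $\kappa=0$. No bound is imposed on the dimension or on the Lipschitz constant of $\nabla\Phi$.

**4.1. A function that delays every damped motion.** Let $F_0>F_1>\dots>F_N>0$, let $b_1,\dots,b_N>0$, and let $\delta>0$. Set
$$g_i=\sqrt{\frac{F_{i-1}-F_i}{b_i+\delta}},\qquad\Lambda=\Big\{\lambda\in\mathbb R_+^N:\sum_i\lambda_i\le1\Big\}.$$
For $x=(x^1,\dots,x^N)\in\mathbb R^N$ define
$$\Phi(x)=\max_{\lambda\in\Lambda}\sum_{i=1}^N\Big(\lambda_i(F_{i-1}-g_ix^i)-\frac\delta2g_i^2\lambda_i^2\Big),\qquad x_0=0.\tag{4.2}$$

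**Lemma 4.1.** *The function* (4.2) *is convex, and its gradient is $1/\delta$-Lipschitz. It satisfies $-g_i\le\partial_i\Phi\le0$, $\min\Phi=0$, $\Phi(0)\le F_0$, and*
$$R^2\le\sum_{i=1}^N(b_i+\delta)\frac{F_{i-1}^2}{F_{i-1}-F_i}.\tag{4.3}$$
*Moreover, for $x\in\mathbb R^N_+$ and $1\le i\le N$,*
$$x^i\le b_ig_i\quad\Longrightarrow\quad\Phi(x)\ge F_i\ \text{ and }\ \partial_j\Phi(x)=0\text{ for all }j>i.\tag{4.4}$$

*Proof.* Let $\xi^i=F_{i-1}/g_i$ and $U=\{(g_i\lambda_i)_i:\lambda\in\Lambda\}$. Then
$$\Phi(x)=\max_{u\in U}\Big\{\langle u,\xi-x\rangle-\frac\delta2\|u\|^2\Big\}.$$
So $\Phi$ is convex, and $\nabla\Phi(x)=-P_U((\xi-x)/\delta)$. Equivalently, $\partial_i\Phi(x)=-g_i\lambda_i$, where $\lambda$ is the maximizer in (4.2). Clearly $\Phi\ge0$, $\Phi(\xi)=0$ and $\Phi(0)\le F_0$. Inequality (4.3) is $R^2\le\|\xi\|^2$.

To prove (4.4), put $\ell_j=F_{j-1}-g_jx^j$. The hypothesis gives
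$$\ell_i-\delta g_i^2\ge F_i,\qquad F_i\ge\ell_j\quad(j>i).$$
Taking for $\lambda$ the $i$-th basis vector shows that $\Phi(x)\ge F_i$. Suppose that the maximizer has $\lambda_j>0$ for some $j>i$. Moving mass from $j$ to $i$ changes the sum in (4.2) at the rate
$$(\ell_i-\delta g_i^2\lambda_i)-(\ell_j-\delta g_j^2\lambda_j)\ge\delta g_j^2\lambda_j>0.$$
This contradicts maximality. $\square$

**Proposition 4.2.** *Let $F\in\mathcal C^1([0,T])$ satisfy $F>0$ and $\dot F<0$. For all $\kappa\ge0$ and $\varepsilon>0$ there is a finite-dimensional problem with*
$$\varphi(0)\le F(0),\qquad R^2\le\int_0^T\frac{F^2}{2|\dot F|}\,dt+\varepsilon,$$
*on which every $\kappa$-damped motion satisfies $\varphi(t)\ge F(t)-\varepsilon$ for all $t\in[0,T]$.*

*Proof.* Let $\Delta=T/N$. Use (4.2) with
$$F_i=F(i\Delta),\qquad b_i=e^{\kappa\Delta}\Delta^2/2,\qquad\delta=\Delta^3.$$
Let $x$ be a $\kappa$-damped motion. Since $K\ge0$ and $\partial_i\Phi\le0$, it stays in $\mathbb R_+^N$.

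We claim that $x^i\le b_ig_i$ on $[0,i\Delta]$, and argue by induction on $i$. First, $\partial_i\Phi(x(s))=0$ for $0\le s<(i-1)\Delta$. This is vacuous for $i=1$. For $i>1$ it follows from (4.4) and the claim for $i-1$. By (4.1), $x^i=0$ on $[0,(i-1)\Delta]$, and on the next interval of length $\Delta$
$$\dot x^i(t)\le e^{\kappa\Delta}g_i\,\big(t-(i-1)\Delta\big).$$
Integration proves the claim.

By (4.4), $\varphi\ge F(i\Delta)$ on $[0,i\Delta]$. Hence $\varphi\ge F-\Delta\max|\dot F|$ on $[0,T]$. By the mean value theorem and convergence of Riemann sums, the right side of (4.3) tends to $\int_0^TF^2/(2|\dot F|)$ as $N\to+\infty$. It remains to take $N$ large. $\square$

**4.2. Lower bounds for all damping laws.**

**Theorem 4.3.** *Let $\Gamma$ be admissible on $[0,T]$. Suppose that $\Gamma(0)>0$ or, more generally, that $\Gamma(t)\ge t/4$ near $t=0$. For all $0<C<1$ and $\kappa\ge0$ there is a finite-dimensional problem on which no $\kappa$-damped motion satisfies $(\mathrm E)_{\Gamma,C}$.*

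*Proof.* For a continuous function $f$, set
$$J(f)=\Gamma(T)^2f(T)+\int_0^Tw_\Gamma f\,dt.$$
This functional is linear and non-decreasing. For $\eta>0$ let
$$F(t)=\exp\Big(-\int_0^t\frac{ds}{2(\Gamma(s)+\eta)}\Big),\qquad\rho=\int_0^T\frac{F^2}{2|\dot F|}\,dt=\int_0^T(\Gamma+\eta)F\,dt.$$
Integration by parts gives
$$J(F)-\Gamma(0)^2F(0)=\int_0^T(\Gamma F+\Gamma^2\dot F)\,dt=\frac\rho2-\eta^2\int_0^T|\dot F|\,dt\ge\frac\rho2-\eta^2.\tag{4.5}$$

Choose $T_1>0$ such that $\Gamma(t)\ge t/4$ on $[0,T_1]$. There we have $F(t)\ge16\eta^2/(t+4\eta)^2$, so
$$\rho\ge4\eta^2\ln\Big(1+\frac{T_1}{4\eta}\Big).$$
We can therefore fix $\eta$ so small that $\rho/2-\eta^2>C\rho/2$.

Apply Proposition 4.2 to $F$. If $\varepsilon$ is small enough, every $\kappa$-damped motion satisfies
$$J(\varphi)-\Gamma(0)^2\varphi(0)\ge\frac\rho2-\eta^2-\varepsilon J(1)>\frac C2(\rho+\varepsilon)\ge\frac C2R^2.\qquad\square$$

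The theorem applies to all the estimates (1.1), and to those of Corollary 3.3 for $3\le\alpha\le5$. Conversely, these estimates account for every criterion with positive continuous weights.

**Corollary 4.4.** *Let $\nu>0$, and let $w$ be continuous and positive on $[0,T]$. The terminal value problem*
$$\Gamma(1-2\dot\Gamma)=w,\qquad\Gamma(T)=\sqrt\nu$$
*has a unique positive solution on $[0,T]$, which is admissible. For $A\ge0$, there is a damping law that guarantees*
$$\nu\,\varphi(T)+\int_0^Tw\varphi\,dt\le A\,\varphi(0)+\frac12R^2\quad\text{for all problems}\tag{4.6}$$
*if and only if $A\ge\Gamma(0)^2$. In that case the prescribed damping $\gamma_\Gamma$ guarantees* (4.6). *It is non-negative exactly when $w\le3\Gamma$.*

*Proof.* The equation is $\dot\Gamma=\frac12(1-w/\Gamma)$. Solved backwards from $T$, its solution stays between $\min(\sqrt\nu,\min w)$ and $\max(\sqrt\nu,\max w)$. So it exists on $[0,T]$ and is admissible. Also $\gamma_\Gamma=(3\Gamma-w)/(2\Gamma^2)$.

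If $A\ge\Gamma(0)^2$, then (4.6) follows from $(\mathrm E)_{\Gamma,1}$. Conversely, since $\Gamma>0$ on $[0,T]$, we may take $\eta=0$ in (4.5). Proposition 4.2 and (4.6) then give
$$\Gamma(0)^2+\frac\rho2-\varepsilon J(1)\le A+\frac{\rho+\varepsilon}2$$
for every $\varepsilon>0$. $\square$

**Corollary 4.5.** *Let $T,R_0,D_0>0$. The smallest bound on $\varphi(T)$ that a damping law can guarantee for all problems with $R\le R_0$ and $\varphi(0)\le D_0$ is*
$$\Big(\frac1{D_0}+\frac{T^2}{2R_0^2}\Big)^{-1}.$$
*The law $(\mathrm{CL})_{3/2,0}$ attains it for all $(T,R_0,D_0)$ simultaneously.*

*Proof.* The upper bound is (3.2). For the lower bound, let $0<R_1<R_0$ and
$$F(t)=\Big(\frac1{D_0}+\frac{tT}{2R_1^2}\Big)^{-1}.$$
Then $\int_0^TF^2/(2|\dot F|)=R_1^2$. Apply Proposition 4.2, let $\varepsilon\to0$, and then let $R_1\to R_0$. $\square$

**Remark 4.6.** For a general $\beta$, the change of time (1.2) multiplies the kernel $K(t,s)$ by $\sqrt{\beta(s)/\beta(t)}$. On a bounded interval this only changes $\kappa$, by an amount depending on $\beta$ and on the interval. So Theorem 4.3 shows that the constant $\frac12$ in (1.1) is optimal for every $\beta$. The laws it excludes comprise all non-negative damping laws and the feedback (3.3).

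**4.3. A prescribed damping loses a factor 2.** It is enough to use the functions $\Gamma(t)=(t+b)/2$. They belong to the dampings $3/(t+b)$, and $(\mathrm{CL})_{3/2,0}$ has $C=1$ for all of them.

**Theorem 4.7.** *Let $\gamma$ be a damping on $]0,+\infty[$ that does not depend on the problem. Suppose that, for all problems with $\mathcal H=\mathbb R$, its trajectory satisfies $(\mathrm E)_{\Gamma,C}$ for all $T>0$ and all $\Gamma(t)=(t+b)/2$, $b>0$. Then $C\ge2$.*

*Proof.* By (3.1), the assumption gives, for $x_0\notin S$,
$$\varphi(t)\le\Big(\frac1{\varphi(0)}+\frac{t^2}{2CR^2}\Big)^{-1}.\tag{4.7}$$
With $K$ as in (2.1), define $\sigma$ by $\sigma(0)=0$ and $\dot\sigma(t)=\int_0^tK(t,s)\,ds$. For $\eta>0$ take
$$\Phi(x)=x+\frac1{2\eta}\min(x,0)^2.$$
Its minimizer is $-\eta$ and its minimum is $-\eta/2$. Fix $T>0$. If $x_0\ge\sigma(T)$, then $x(t)=x_0-\sigma(t)$ on $[0,T]$.

First take $x_0>\sigma(T)$. Letting $\eta\to0$ in (4.7) gives
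$$\frac1{x_0-\sigma(T)}-\frac1{x_0}\ge\frac{T^2}{2Cx_0^2}.$$
Multiplying by $x_0^2$ and letting $x_0\to+\infty$, we get
$$\sigma(T)\ge\frac{T^2}{2C}.\tag{4.8}$$

Next take $x_0=\sigma(T)$. The function $y(s)=x(T+\sqrt\eta\,s)/\sqrt\eta$ satisfies $y(0)=0$, $y'(0)=-\dot\sigma(T)$ and
$$y''+\sqrt\eta\,\gamma(T+\sqrt\eta\,s)\,y'+\sqrt\eta+\min(y,0)=0.$$
As $\eta\to0$, the coefficient of $y'$ tends to $0$ in $L^1(0,\pi/2)$. By Gronwall's lemma, $y(s)\to-\dot\sigma(T)\sin s$ uniformly on $[0,\pi/2]$. Hence $\varphi(T+\frac\pi2\sqrt\eta)\to\frac12\dot\sigma(T)^2$, and (4.7) gives
$$\frac{\dot\sigma(T)^2}2\le\frac{\sigma(T)^2}{\sigma(T)+T^2/(2C)}.\tag{4.9}$$

Let $k=\sup_{0<t\le1}\sigma(t)/t^2$. It is finite because $\gamma$ is bounded below. The right side of (4.9) increases with $\sigma(T)$, so on $]0,1]$
$$\dot\sigma(t)\le kt\sqrt{\frac2{k+1/(2C)}}.$$
Integrate, divide by $t^2$ and take the supremum. This yields $k+\frac1{2C}\le\frac12$. Since $k\ge\frac1{2C}$ by (4.8), we conclude that $C\ge2$. $\square$

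## 5. Closed-loop inertial proximal algorithms

In this section $\Phi=f+g$. The function $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. We assume $S\neq\emptyset$ and $x_0\in\operatorname{dom}\Phi$. The steps $\beta_k>0$ satisfy $\beta_kL\le1$. When $f=0$ we take $L=0$, so that the steps are arbitrary. Write
$$\varphi_k=\Phi(x_k)-\min\Phi,\qquad v_k=x_k-x_{k-1},\qquad\tau_k=\sum_{i=0}^{k-1}\sqrt{\beta_i}.$$

**5.1. The algorithm.** For $k\ge1$ let
$$T_k(t)=\frac12+\sqrt{\frac14+\frac{\beta_{k-1}}{\beta_k}\,t^2}.$$
Güler's algorithm [12] and FISTA [8] use the extrapolation coefficient $(t_k-1)/T_k(t_k)$, where $t_{k+1}=T_k(t_k)$. Following Remark 2.2, we replace $t_k-1$ by an observed quantity $\theta_k$.

Start from $x_{-1}=x_0$ and $m_0=0$. At step $k\ge0$, set $\alpha_k=0$ if $m_k\le0$. Otherwise set
$$\theta_k=\frac{m_k}{\|v_k\|^2},\qquad\alpha_k=\frac{\theta_k}{T_k(1+\theta_k)}.$$
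Then compute
$$(\mathrm{CLP})\qquad\begin{cases}
y_k=x_k+\alpha_kv_k,\\
x_{k+1}=\operatorname{prox}_{\beta_kg}\big(y_k-\beta_k\nabla f(y_k)\big),\\
m_{k+1}=\alpha_km_k+\beta_k\varphi_{k+1}-\frac12\alpha_k^2\|v_k\|^2-\frac12\|v_{k+1}\|^2.
\end{cases}$$

**5.2. Convergence rates.**

**Theorem 5.1.** *The algorithm* (CLP) *is well defined, and $0\le\alpha_k<\sqrt{\beta_k/\beta_{k-1}}$ for $k\ge1$.*

(i) *For all $0\le j<k$,*
$$\varphi_k\le\frac{2\,d(x_j,S)^2}{(\tau_k-\tau_j)^2}.$$

(ii) *If $x_0\notin S$, then $\varphi_k\le\big(1/\varphi_0+\tau_k^2/(2R^2)\big)^{-1}$ for all $k$.*

(iii) *For every $z\in S$, the sequence $\|x_k-z\|$ is non-increasing. If $\tau_k\to+\infty$, then $x_k$ converges weakly to a point of $S$.*

*Proof.* We use the forward-backward inequality [8, Lemma 2.3]: for all $z\in\operatorname{dom}\Phi$,
$$\beta_k\big(\Phi(x_{k+1})-\Phi(z)\big)+\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|y_k-z\|^2.\tag{5.1}$$

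*Step 1: the auxiliary variable.* We show by induction that
$$m_k\le\langle v_k,z-x_k\rangle\qquad\text{for all }z\in S.\tag{5.2}$$
This implies $v_k\ne0$ whenever $m_k>0$, so that $\theta_k$ is well defined. The case $k=0$ is clear. Assume (5.2) at rank $k$, and put
$$D_k=m_{k+1}+\tfrac12\|v_{k+1}\|^2=\beta_k\varphi_{k+1}+\alpha_km_k-\tfrac12\alpha_k^2\|v_k\|^2.$$
Expanding $\|y_k-z\|^2$ in (5.1) gives
$$\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|x_k-z\|^2-D_k.\tag{5.3}$$
This is (5.2) at rank $k+1$, because
$$\tfrac12\|x_k-z\|^2-\tfrac12\|x_{k+1}-z\|^2=\langle v_{k+1},z-x_{k+1}\rangle+\tfrac12\|v_{k+1}\|^2.$$

When $m_k>0$ we have $\alpha_k\le\theta_k$, since $T_k\ge1$. So in all cases
$$\alpha_km_k-\tfrac12\alpha_k^2\|v_k\|^2\ge0.\tag{5.4}$$
Hence $D_k\ge0$, and (5.3) proves the monotonicity in (iii). With $h_k=\frac12d(x_k,S)^2$, it also gives $h_{k+1}\le h_k-D_k$.

*Step 2: one iteration.* For $s\ge0$ define
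$$Q_k(s)=h_k-sm_k+\tfrac12s^2\|v_k\|^2.$$
By (5.2), $Q_k(s)\ge\frac12\|x_k+sv_k-P_Sx_k\|^2\ge0$. For $t\ge1$,
$$Q_{k+1}(t-1)=h_{k+1}-(t-1)D_k+\tfrac12t(t-1)\|v_{k+1}\|^2.$$
Inequality (5.1) with $z=x_k$ reads
$$\tfrac12\|v_{k+1}\|^2\le\beta_k(\varphi_k-\varphi_{k+1})+\tfrac12\alpha_k^2\|v_k\|^2.$$
Insert this bound, the bound $h_{k+1}\le h_k-D_k$, and the second expression of $D_k$. We get
$$\beta_kt^2\varphi_{k+1}+Q_{k+1}(t-1)\le\beta_kt(t-1)\varphi_k+Q_k(\alpha_kt).\tag{5.5}$$

*Step 3: the effect of the feedback.* We claim that for $k\ge1$
$$Q_k(\alpha_kT_k(t))\le Q_k(t-1)\qquad\text{for all }t\ge1.\tag{5.6}$$
If $m_k\le0$, then $\alpha_k=0$ and $Q_k$ is non-decreasing on $\mathbb R_+$, so (5.6) holds.

If $m_k>0$, then $Q_k$ is a parabola with vertex at $\theta_k$. Put $\rho_k=\sqrt{\beta_{k-1}/\beta_k}$. The map $T_k$ is $\rho_k$-Lipschitz and $T_k(t)\ge\rho_kt$. Hence $\alpha_k\rho_k\le\theta_k/(1+\theta_k)<1$, which is the stated bound on $\alpha_k$. Therefore
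$$|\alpha_kT_k(t)-\theta_k|=\alpha_k\,|T_k(t)-T_k(1+\theta_k)|\le|t-1-\theta_k|,$$
and (5.6) follows.

*Step 4: conclusion.* Fix $j\ge0$ and $t\ge1$. Let $t_{j+1}=t$, and $t_{k+1}=T_k(t_k)$ for $k>j$. Then
$$\beta_kt_{k+1}(t_{k+1}-1)=\beta_{k-1}t_k^2.$$
By (5.5) and (5.6), the sequence $\beta_{k-1}t_k^2\varphi_k+Q_k(t_k-1)$ is non-increasing for $k>j$. By (5.5), its first term is at most $b^2\varphi_j/4+Q_j(\alpha_jt)$, where $b=2\sqrt{\beta_jt(t-1)}$.

Moreover
$$2\sqrt{\beta_j}\,t\ge b+\sqrt{\beta_j},\qquad2\sqrt{\beta_k}\,t_{k+1}\ge2\sqrt{\beta_{k-1}}\,t_k+\sqrt{\beta_k}\quad(k>j).$$
So $2\sqrt{\beta_{k-1}}\,t_k\ge b+\tau_k-\tau_j$, and
$$(b+\tau_k-\tau_j)^2\varphi_k\le b^2\varphi_j+4Q_j(\alpha_jt).$$

For $t=1$ we have $b=0$, and $Q_j(\alpha_j)\le h_j$ by (5.4). This proves (i). For $j=0$ we have $Q_0\equiv R^2/2$, and $b\ge0$ is arbitrary, so (3.1) proves (ii). The weak convergence in (iii) follows from (i), the weak lower semicontinuity of $\Phi$, and Opial's lemma. $\square$

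**Remark 5.2.** Suppose that $\Phi-\min\Phi\ge\frac\mu2d(\cdot,S)^2$. By (i), $d(x_k,S)\le\frac12d(x_j,S)$ as soon as $\tau_k-\tau_j\ge4/\sqrt\mu$. For $\beta_k\equiv1/L$, the distance to $S$ is thus halved every $\lceil4\sqrt{L/\mu}\,\rceil$ iterations. The algorithm neither knows nor estimates $\mu$, and it keeps the bound $2LR^2/k^2$.

**5.3. Optimality among extrapolation rules.** For a smooth $\Phi$, consider the schemes
$$y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\beta_k\nabla\Phi(\zeta_k),\qquad x_{-1}=x_0.\tag{5.7}$$
Here $\zeta_k$ is $x_k$ (heavy ball step), $y_k$ (Nesterov step), or $x_{k+1}$ (proximal step).

**Theorem 5.3.** *Suppose that $\inf_k\beta_k>0$ and $\beta_{k+1}/\beta_k\to1$. Let $\bar\alpha_k\ge1$ tend to $1$, and let $L,\varepsilon>0$. For every large enough $k$ there is a finite-dimensional problem, with $L$-Lipschitz gradient and $R>0$, such that every sequence* (5.7) *with $0\le\alpha_j\le\bar\alpha_j$ for all $j$ satisfies*
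$$\min_{j\le k}\varphi_j\ge(2-\varepsilon)\frac{R^2}{\tau_k^2}.$$

*Proof.* Fix an integer $n\ge1$, and let $N=\lceil k/n\rceil$ and $B_i=\{(i-1)n,\dots,in-1\}$. Use (4.2) with $\delta=1/L$ and
$$b_i=\frac{n(n+1)}2\,\max_{j\in B_i}\beta_j\prod_{j\in B_i}\bar\alpha_j,\qquad F_i=\frac1{\Theta_i},$$
where $\eta_i=\sqrt{2(b_i+\delta)}$ and $\Theta_i=1+\eta_1+\dots+\eta_i$.

All increments $v_j$ have non-negative coordinates, and $0\le\zeta_j\le x_{j+1}$ coordinatewise. Suppose that $\partial_i\Phi(\zeta_j)=0$ for $j<(i-1)n$, which is vacuous for $i=1$. Then the $i$-th coordinate vanishes up to the index $(i-1)n$. On $B_i$ we have
$$v_{j+1}^i\le\bar\alpha_jv_j^i+\beta_jg_i.$$
Summation gives $x_j^i\le b_ig_i$ for $j\le in$. By (4.4), if $i<N$ then $\partial_{i+1}\Phi(\zeta_j)=0$ for $j<in$. By induction and (4.4), $\varphi_j\ge1/\Theta_N$ for all $j\le Nn$.

Now let $k\to+\infty$ with $n$ fixed. We have $\eta_{i+1}/\eta_i\to1$ and $\Theta_i\to+\infty$, hence $\Theta_i/\Theta_{i-1}\to1$. By (4.3),
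$$R^2\le\frac12\sum_{i=1}^N\eta_i\frac{\Theta_i}{\Theta_{i-1}}=\Big(\frac12+o(1)\Big)\Theta_N.$$
Thus $\min_{j\le k}\varphi_j\ge(2-o(1))R^2/\Theta_N^2$.

Finally, compare $\eta_i$ with $\sum_{j\in B_i}\sqrt{\beta_j}$, and use $\tau_{Nn}/\tau_k\to1$. This gives
$$\limsup_{k\to+\infty}\frac{\Theta_N^2}{\tau_k^2}\le1+\frac1n+\frac2{n^2L\inf_j\beta_j}.$$
It suffices to choose $n$ large. $\square$

For such steps, the coefficients of (CLP) belong to this class, with $\bar\alpha_k=\max(1,\sqrt{\beta_k/\beta_{k-1}})$. So the constant $2$ in Theorem 5.1 is asymptotically optimal within it. For $\beta_k\equiv1/L$, the lower bound is asymptotically twice Drori's exact bound for general first-order methods [10]. It is therefore a restriction specific to the schemes (5.7) with these coefficients.

## 6. Perspectives

- We do not know whether the factors $81/80$ and $19/16$ are the best possible for a causal law that serves all the criteria at once. Theorem 4.3 only shows that they cannot be less than $1$.
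- The feedback requires $\min\Phi$. It remains to determine how much of Theorem 2.3 survives when this value must be estimated, or under the perturbations considered in [4, Section 4].
- The dimension in Proposition 4.2 grows as $\varepsilon\to0$. The optimal constants for closed-loop laws in a fixed dimension are not determined here.
- The lower bounds concern scalar friction and do not extend to Hessian-driven damping. For $\Phi$ of class $\mathcal C^2$, the equation $\ddot x+t\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ started at rest is the steepest descent in the time $t^2/2$. It therefore satisfies $\varphi(t)\le R^2/t^2$.

## 7. Appendix

A solution of $(\mathrm{CL})_{c,a}$ on $[0,t^*[$ is a pair $(x,m)$ with the following properties. The functions $x$, $\dot x$ and $m$ are continuous on $[0,t^*[$ and take the prescribed initial values. On $]0,t^*[$ we have $m>0$, and the equations hold in the classical sense.

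**Theorem 7.1.** *Let $c>0$, $a\ge0$ and $x_0\notin S$. Then $(\mathrm{CL})_{c,a}$ has a unique maximal solution. If $t^*<+\infty$, then as $t\uparrow t^*$ we have $m(t)\to0$, $\dot x(t)\to0$, and $x(t)$ converges strongly to a point of $S$.*

*Proof.* With $v=\dot x$, the system is
$$\dot v+\frac atv=-\nabla\Phi(x)-c\frac{\|v\|^2}mv,\qquad\dot m+\frac atm=\varphi-(1+c)\|v\|^2.\tag{7.1}$$

*Local existence.* Write $v=tV$ and $m=tM$, so that $x(t)=x_0+\int_0^tsV(s)\,ds$. Then (7.1), with its initial conditions, becomes
$$V(t)=-\frac1{t^{a+1}}\int_0^ts^a\Big(\nabla\Phi(x)+cs^2\frac{\|V\|^2}MV\Big)ds,$$
$$M(t)=\frac1{t^{a+1}}\int_0^ts^a\big(\varphi-(1+c)s^2\|V\|^2\big)ds.$$
Let $V_0=-\nabla\Phi(x_0)/(1+a)$ and $M_0=\varphi(0)/(1+a)>0$. In $\mathcal C([0,\eta];\mathcal H\times\mathbb R)$, consider the closed ball of radius $M_0/2$ centered at the constant function $(V_0,M_0)$. On this ball the right sides differ from $(V_0,M_0)$ by $\mathcal O(\eta^2)$, and their Lipschitz constant is $\mathcal O(\eta^2)$. For small $\eta$ they define a contraction of the ball, whose fixed point is a solution.

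*Uniqueness.* For any solution, $\gamma\ge0$, so (2.1) shows that $V$ is bounded near $0$. The equation for $M$ then gives $M(t)\to M_0$, and the equation for $V$ gives $V(t)\to V_0$. The solution therefore lies in the ball above for small $\eta$. For $t>0$ and $m>0$, the Cauchy–Lipschitz theorem applies to (7.1).

*Behavior at $t^*$.* Suppose $t^*<+\infty$. Since $\dot W\le-c\|v\|^4/m$, the energy converges, $v$ is bounded, and
$$\int_0^{t^*}\frac{\|v\|^4}m\,dt<+\infty.\tag{7.2}$$
Hence $x(t)$ has a strong limit $\bar x$, and $\|v\|^2=2(W-\varphi)$ has a limit. By (7.1), $m$ is Lipschitz near $t^*$, so it has a limit too. If that limit were positive, $\dot v$ would be bounded near $t^*$ and the solution could be continued. Thus $m(t)\to0$.

It follows that $m(t)\le C'(t^*-t)$ near $t^*$ for some constant $C'$. Then (7.2) forces $v(t)\to0$. By (7.1), $\dot m(t)\to\Phi(\bar x)-\min\Phi$. Since $m$ is positive and tends to $0$, this limit cannot be positive. Hence $\bar x\in S$. $\square$
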